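# Minimax Rates for Teaching with an Imperfect Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who knows the learner's features can teach a halfspace with exponentially fewer examples than random sampling needs. We determine how much of this advantage survives when the teacher knows the features only up to an unknown rotation and noise of level $\sigma$. For $N$ examples chosen from a pool of $M$ Gaussian instances in $\mathbb R^d$, and $N/d$ above a logarithmic threshold, the minimax error is

$$\Theta\!\left(\frac dM+\frac{\sigma d}{N\sqrt{L(1+L/d)}}\right),\qquad L=\ln\Big(e+\frac{\sigma M}{N}\Big).$$

Any fixed noise level therefore returns teaching to the $1/N$ rate of passive learning, up to a logarithm of the pool size. The lower bound holds for every teacher and learner, even if they collude and exchange unlimited messages. The upper bound is attained by one linear program and one sort: the teacher first shows the examples that look most clearly mislabeled. This curriculum needs no feedback and no knowledge of the noise level, the prior or the learning rate. For the probabilistic learner of Devidze et al. (2020), we also obtain the optimal teaching set size up to absolute constants.

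## 1 Introduction

In machine teaching, a helpful teacher picks the examples from which a learner must infer a concept [Goldman and Kearns, 1995; Singla et al., 2014]. The largest savings come from examples very close to the decision boundary. Closeness is measured in the learner's representation, however, and a tutoring system has only an estimate of that representation. The same is true of a small model that selects data for a larger one.

Devidze et al. [2020] studied four ways in which a teacher's knowledge can be imperfect: the prior, the learning rate, the supply of labels, and the features. Their stated aim was to understand how guarantees degrade with noise on natural data distributions. For noisy features, they proved robustness when the task remains realizable for the teacher and the noise flips at most $\lambda\delta$ predictions of each hypothesis. Their bounds lose a factor $(1-\eta)^{\lambda\delta}$, where $\eta$ is the learning rate. If the data have positive density at the boundary, the number of flips grows linearly with the pool, and these bounds become vacuous. They also concern one particular teacher, who treats its estimates as correct.

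### 1.1 Our approach and contributions

We ask: *What is the best that any teacher can do with an imperfect copy of the learner's representation?* We answer this for halfspaces under Gaussian data, with all four imperfections present at once.

- We give a polynomial-time curriculum with no tuning parameters that attains the rate in the abstract for every consistent learner. For the probabilistic learner, the rate is multiplied by $1/\eta$ (Section 3).
- We prove a matching lower bound for all protocols, so interaction and collusion together are worth at most a constant factor. We also show that the factor $1/\eta$ is necessary, and we find the noise level at which imperfect teaching stops being competitive (Section 4).
- We show that the $\sigma d/N$ barrier persists for arbitrary bounded pools, and that it is tight up to logarithms for every isotropic log-concave distribution (Section 5).

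### 1.2 Related work on teaching across representations

Liu et al. [2018] teach gradient learners whose features are an unknown linear image of the teacher's, using $\mathrm{polylog}(1/\epsilon)$ examples and queries. In our model, any fixed amount of per-instance noise rules out such a guarantee for pools of size $\mathrm{poly}(1/\epsilon)$. Dasgupta et al. [2019] teach a black-box learner by inspecting its predictions on the pool. We charge for every instance that the learner looks at, including test questions. Lower bounds in teaching usually exclude collusion by definition [Kirkpatrick et al., 2019], whereas ours allows it. Sucholutsky et al. [2024] measure the effect of misaligned representations experimentally. Ravari et al. [2026] and Telle et al. [2026] study other imperfections, namely perturbed contrastive examples and deductive errors.

In data selection, it is established practice to keep hard examples [Paul et al., 2021] and to select with a proxy [Coleman et al., 2020]. Kolossov et al. [2023] analyze surrogate-based selection asymptotically. The closest antecedent of our result is due to Sorscher et al. [2022]. Using the non-rigorous replica method, they predict that margin-based pruning with a misaligned probe crosses over from exponential to power-law scaling. We prove such a crossover, for noise in the features and for all selection rules. Ramdas et al. [2014] give minimax rates for actively learning a one-dimensional threshold under feature noise, in a model where nobody observes the perturbed point.

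Our proofs borrow three ideas. Bounding the volume of an intersection of slabs by Šidák's lemma goes back to Gluskin [1989]. Comparing the mass of bad hypotheses with a normalizing constant is standard in posterior concentration [Ghosal et al., 2000]. The fact that words cannot convey a direction without a shared frame is familiar in physics [Bartlett et al., 2007].

## 2 Problem Formulation

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

### 2.1 Task and representations

Let $d\ge2$ and $\sigma\in[0,1]$. For $i=1,\dots,M$, let $a_i,\xi_i$ be independent $\mathcal N(0,I_d)$ vectors and put $b_i=a_i+\sigma\xi_i$. The teacher's features, the learner's features and the label of instance $x_i$ are

$$\widetilde\phi(x_i)=a_i,\qquad \phi(x_i)=Rb_i,\qquad y_i=\operatorname{sign}\langle u,b_i\rangle .$$

The unit vector $u$ and the orthogonal matrix $R$ are unknown. After rescaling, it is equivalent to add the noise to the teacher's copy. The matrix $R$ reflects that embeddings, such as those fitted to similarity judgments, have no preferred coordinates.

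Hypotheses are unit vectors $\theta$, predicting $\operatorname{sign}\langle\theta,\phi(x)\rangle$. The target is $\theta^*=Ru$. The error on a fresh instance is $\mathrm{err}(\theta)=\angle(\theta,\theta^*)/\pi$.

### 2.2 Learner models

For a set $S$ of examples, let $\mathrm{mis}_S(\theta)$ count the $i\in S$ with $y_i\langle\theta,\phi(x_i)\rangle<0$. A *consistent learner*, such as a hard-margin SVM, returns any element of the version space $V_S=\{\theta:\mathrm{mis}_S(\theta)=0\}$.

The *probabilistic learner* is that of Devidze et al. [2020], with a continuous hypothesis class. It has a prior $Q_0$ and a learning rate $\eta\in(0,1]$. Its belief and its error are

$$Q(d\theta\mid S)\propto(1-\eta)^{\mathrm{mis}_S(\theta)}Q_0(d\theta),\qquad \mathrm{ERR}(S)=\int \mathrm{err}(\theta)\,Q(d\theta\mid S),$$

with $0^0=1$. Let $\mu$ be the uniform distribution on the sphere. We call $Q_0$ *flat* if $2^{-d}\le dQ_0/d\mu\le2^d$. A base other than 2 would change only the constants.

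### 2.3 Teaching protocols

**Definition 1 (Protocol).** The teacher observes $(a_i,y_i)_{i\le M}$ and shows at most $N\le M$ instances, one at a time. When $x_i$ is shown, the learner observes $\phi(x_i)$. The two may agree on a randomized strategy in advance and exchange arbitrary messages at any time. At the end, the learner outputs a unit vector $\hat\theta$.

Equivalently, a single agent sees all of the teacher's data and adaptively uncovers $N$ of the vectors $\phi(x_i)$.

**Definition 2 (Teaching factor).** Let

$$G(x)=\sqrt{\ln(e+x)\Big(1+\frac{\ln(e+x)}d\Big)},\qquad \kappa=\max\Big\{\frac NM,\ \frac{\sigma}{G(\sigma M/N)}\Big\}\le1 .$$

With $N\ge d$ random examples, the optimal error is $\Theta(d/N)$ [Long, 1995; Balcan and Long, 2013]. We will show that optimal teaching multiplies this error by $\kappa$.

## 3 The Power of an Imperfect Teacher

**Definition 3 (Surprise curriculum).**

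1. Using the first $\lfloor M/2\rfloor$ examples, solve the linear program
$$\min_{\theta\in\mathbb R^d}\ \sum_i(-y_i\langle\theta,a_i\rangle)_+\quad\text{subject to}\quad\sum_iy_i\langle\theta,a_i\rangle=1 .$$
Normalize the solution to a unit vector $\hat u$.
2. Give each remaining example the score
$$s_i=-y_i\langle\hat u,a_i\rangle\,W_i,\qquad W_i=\max\Big\{1,\frac{\|a_i-\langle\hat u,a_i\rangle\hat u\|}{\sqrt{d-1}}\Big\}.$$
3. Present these examples in order of decreasing score. Let $S_N$ be the first $N$.

**Theorem 1.** *For all $u$, $R$, $\sigma\in[0,1]$ and $N\le M/2$, the surprise curriculum has the following guarantees.*

1. *If $\eta N\ge Cd\ln(e/\kappa)$, the probabilistic learner with any flat prior satisfies $\mathbb E\,\mathrm{ERR}(S_N)\le C\kappa d/(\eta N)$.*
2. *If $N\ge Cd\ln(e/\kappa)$, then $\mathbb E\sup_{\theta\in V_{S_N}}\mathrm{err}(\theta)\le C\kappa d/N$.*

All proofs are in the Appendix.

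The curriculum begins with the examples that a data-cleaning step would discard. To see why they help, suppose that the teacher's features place an example at distance $p\sigma$ on the wrong side of the boundary, with $p\ge1$. The noise must have carried it across, and most likely only just across: its margin for the learner is of order $\sigma/p$. An example that the teacher sees exactly on the boundary has the larger margin $\sigma$. A large pool supplies $N$ examples with $p\approx\sqrt{\ln(\sigma M/N)}$. The second factor in $G$ comes from preferring long vectors.

The ordering does not depend on $\eta$, which matters only for deciding when to stop. This agrees with the empirical observation of Devidze et al. that a wrong learning rate does its harm mainly through the stopping rule.

## 4 The Limitations of an Imperfect Teacher

### 4.1 Arbitrary protocols

**Theorem 2.** *Let $d\ln(e/\kappa)\le N\le M$, and let $u$ and $R$ be independent and uniformly random. Every protocol has $\mathrm{err}(\hat\theta)\ge c\kappa d/N$ with probability at least $1/2$.*

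By Theorems 1 and 2, whenever $Cd\ln(e/\kappa)\le N\le M/2$,

$$\inf_{\text{protocols}}\ \sup_{u,R}\ \mathbb E\,\mathrm{err}(\hat\theta)=\Theta\Big(\frac dM+\frac{\sigma d}{N\,G(\sigma M/N)}\Big).$$

The first term is the price of limited labels, and the second is the price of the imperfect representation. The second term needs both the rotation and the noise. If $R$ were known, the teacher could send $R\hat u$ and show nothing. If $\sigma=0$, then $d$ instances would reveal $R$.

### 4.2 The probabilistic learner

**Theorem 3.** *Consider the probabilistic learner with a flat prior. Let $S$ be the set shown by any teacher as in Definition 1, who may also be told $u,R,Q_0$ and $\eta$. Then:*

1. *$\mathbb E\,\mathrm{ERR}(S)\ge c\min\{1,\kappa d/(\eta N)\}$.*
2. *If $\eta\le1/2$, then $\mathrm{ERR}(S)\ge c\,e^{-4\eta N/d}$.*

**Corollary 1.** *Let the prior be flat, $\eta\le1/2$, $0<\epsilon\le c$ and $M\ge Cd/(\eta\epsilon)$. The least budget with which a teacher can achieve $\mathbb E\,\mathrm{ERR}\le\epsilon$ is*

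$$\Theta\left(\frac d\eta\Big(\ln\frac1\epsilon+\frac{\sigma}{\epsilon\,G(\eta\epsilon M/d)}\Big)\right).$$

Perfect knowledge corresponds to $\sigma=0$ and costs $\Theta((d/\eta)\ln(1/\epsilon))$. An imperfect teacher can match this within a constant factor if and only if

$$\sigma=O\big(\epsilon\,\ln(1/\epsilon)\,G(\eta\epsilon M/d)\big).$$

For fixed $\sigma>0$ and small $\epsilon$, this requires a pool of size $\exp(\Omega(\sigma/(\epsilon\ln(1/\epsilon))))$.

## 5 Beyond Gaussian Data

We now change the law of the $a_i$ and keep the rest of the model. The error is still the probability of misclassifying a fresh instance. The teacher is told $u$, and in the lower bounds $R$ is uniformly random.

**Theorem 4.** *Let $\sigma\in(0,1]$ and $d\le N\le M$.*

1. *Let $a_1,\dots,a_M$ be any vectors with $\|a_i\|\le B\sqrt d$ and $|\langle u,a_i\rangle|\le B$, where $B\ge1$. With probability at least $1/2$, every protocol has*
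$$\angle(\hat\theta,\theta^*)\ge\frac{c\,\sigma d}{NB\sqrt{\ln(eM)}}.$$
2. *Let the $a_i$ be i.i.d. from any isotropic log-concave law. Every protocol has expected error at least $c\sigma d/(N\ln^{3/2}(eM))$. Conversely, suppose that $M\ge CN/\sigma$ and $\eta N\ge Cd\ln(e/\sigma)$. Then showing the first $N$ examples with $|\langle u,a_i\rangle|\le\sigma$ (or all of them, if there are fewer) gives $\mathbb E\,\mathrm{ERR}\le C\sigma d/(\eta N)$ for every flat prior.*

The first part applies even if the teacher designs the pool.

## 6 Conclusions

For Gaussian halfspaces, noise in the teacher's representation turns an exponential advantage over random sampling into a factor of at most about $G/\sigma$. A fixed ordering of the pool attains the optimal rate, and communication cannot improve on it. Our analysis is limited to homogeneous halfspaces and Gaussian feature noise. The minimax rate for budgets below $d\ln(e/\kappa)$ remains open, as does the logarithmic gap in Theorem 4.

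## Appendix A: Proof of Theorem 1

Write $k=d-1$, $q=N/M$, $L=\ln(e+\sigma/q)$ and $G=G(\sigma/q)$. Thus $1\le\sqrt L\le G\le\sqrt2L$ and $\sigma e^{-L}\le q$. Unless $R$ appears explicitly, we express hypotheses in the teacher's coordinates, where the target is $u$ and the learner's features are the $b_i$. Flatness is unaffected by this rotation.

A superscript $\perp$ denotes projection onto $u^\perp$. Put $m_i=|\langle u,b_i\rangle|$ and $\zeta_i=\langle u,\xi_i\rangle$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We use the Mills ratio bounds $p\le\varphi(p)/\Phi(-p)\le1+p$ for $p\ge0$.

### A.1 The volume of the version space

A spherical cap of angular radius $t$ satisfies

$$\mu(\text{cap})=\frac{\int_0^t\sin^{k-1}}{\int_0^\pi\sin^{k-1}}\le t^k,\tag{1}$$

because the numerator is at most $t^k/k$ and the denominator is at least $2/k$.

For $r\in(0,1]$, let $\gamma_r=\mathcal N(0,(r^2/d)I)$ on $u^\perp$, and let $\theta_h=(u+h)/\|u+h\|$. In the chart $h\mapsto\theta_h$, surface area is $(1+\|h\|^2)^{-d/2}dh$. We have $(1+\|h\|^2)^{d/2}e^{-d\|h\|^2/2r^2}\le1$, and the sphere has area at most $(C/d)^{k/2}$. Hence

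$$\text{for }h\sim\gamma_r,\text{ the law of }\theta_h\text{ has }\mu\text{-density at most }(C/r)^k.\tag{2}$$

Let $\ell(x)=-\ln(2\Phi(x)-1)$, which is integrable on $(0,\infty)$. Define

$$D_i(r)=\ell\Big(\frac{m_i\sqrt d}{r\|b_i^\perp\|}\Big),\qquad D_S(r)=\sum_{i\in S}D_i(r).$$

The slab $\{h:|\langle h,b_i\rangle|<m_i\}$ has $\gamma_r$-measure $e^{-D_i(r)}$, and on it $\theta_h$ classifies example $i$ correctly. Let $K_S$ be the intersection of these slabs over $i\in S$.

The lemma of Khatri [1967] and Šidák [1967] states that $\gamma(A\cap T)\ge\gamma(A)\gamma(T)$ for a centered Gaussian measure $\gamma$, a symmetric convex set $A$ and a symmetric slab $T$. By induction, every symmetric convex $A$ satisfies

$$\gamma_r(A\cap K_S)\ge\gamma_r(A)\,e^{-D_S(r)}.\tag{3}$$

This bound ignores the directions of the $b_i^\perp$, which is what lets us handle adaptive teachers.

**Lemma 1.** *For all $S$ and $r\in(0,1]$,*
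$$Z_S:=\int(1-\eta)^{\mathrm{mis}_S}\,d\mu\ \ge\ (r/C)^k\,e^{-2\eta D_S(r)}.$$

*Proof.* By (2), it suffices to show $\int(1-\eta)^{\mathrm{mis}_S(\theta_h)}d\gamma_r\ge e^{-2\eta D_S(r)}$. For $\eta\ge1/2$, restrict the integral to $K_S$ and use (3). For $\eta<1/2$, use $1-\eta\ge e^{-2\eta}$, Jensen's inequality, and
$$\int \mathrm{mis}_S(\theta_h)\,d\gamma_r\le\sum_{i\in S}(1-e^{-D_i(r)})\le D_S(r).\qquad∎$$

**Lemma 2.** *The set $S$ shown by any protocol, even one that is told $u$ and $R$, satisfies $\mathbb E D_S(r)\le CrN/\kappa$.*

*Proof.* Since $\ell$ is integrable, any random variable $m\ge0$ with density at most $\lambda$ satisfies

$$\mathbb E\,\ell\big(m\sqrt d/(rw)\big)\le C\lambda rw/\sqrt d\qquad\text{for fixed }w>0.\tag{4}$$

Given $(\xi_i,a_i^\perp)$, the margin $m_i$ has density at most 1. So $\mathbb ED_i(r)\le Cr$, and $\mathbb ED_S(r)\le CrM$. It remains to prove $\mathbb ED_S(r)\le CrNG/\sigma$ for $\sigma>0$.

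Let $\mathcal F$ be generated by $u$, $R$, all $(a_i,y_i)$ and the protocol's randomness. Given $\mathcal F$, the $b_i$ are independent. Moreover, $m_i$ is independent of $b_i^\perp$ and has the law $\mathcal N(y_i\langle u,a_i\rangle,\sigma^2)$ conditioned to be positive. Therefore

$$m_i\text{ has conditional density at most }\frac{1+p_i}\sigma,\qquad p_i:=\frac{(-y_i\langle u,a_i\rangle)_+}{\sigma}\le|\zeta_i|.\tag{5}$$

The run does not use $b_i$ until $x_i$ is shown. Hence, given $\mathcal F$, the event $\{i\in S\}$ is independent of $b_i$.

Call $i$ *regular* if $p_i\le2\sqrt L$ and $\|b_i^\perp\|\le\sqrt2(\sqrt d+2\sqrt L)$. By (4) and (5),
$$\mathbb E[D_i(r)\mathbf 1_{\text{regular}}\mid\mathcal F]\le CrG/\sigma.$$
So the regular members of $S$ contribute at most $CrNG/\sigma$ in expectation.

If $i$ is not regular, then $|\zeta_i|>2\sqrt L$ or $\|b_i^\perp\|>\sqrt2(\sqrt d+2\sqrt L)$. This event depends only on $(\xi_i,a_i^\perp)$ and has probability at most $2e^{-2L}$. By (4) with $\lambda=1$ and Cauchy–Schwarz, all irregular examples in the pool together contribute at most $CrMe^{-L}\le CrN/\sigma$. ∎

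### A.2 From mistake counts to the learner's error

**Lemma 3.** *Let $\kappa\in(0,1]$ be arbitrary, and put $g(t)=c\eta N\min\{1,t/\kappa\}$ and $r_0=\kappa d/(\eta N)$. Suppose that a random set $S$ and an event $\mathcal E$ satisfy*

- *(i) $\mathbb ED_S(r)\le CrN/\kappa$ for all $r\in(0,1]$;*
- *(ii) $\mathbb E[\mathbf 1_{\mathcal E}(1-\eta)^{\mathrm{mis}_S(\theta)}]\le e^{-g(\angle(\theta,u))}$ for all $\theta$.*

*If $\eta N\ge C'd\ln(e/\kappa)$ with $C'$ large enough, then every flat prior satisfies $\mathbb E[\mathbf 1_{\mathcal E}\int\angle(\theta,u)\,Q(d\theta\mid S)]\le Cr_0$. If also $\eta=1$, then $\mathbb E[\mathbf 1_{\mathcal E}\sup_{\theta\in V_S}\angle(\theta,u)]\le Cr_0$.*

*Proof.* Put $\nu=\eta N/d$, so that $r_0=\kappa/\nu$ and $g(t)=cd\min\{t,\kappa\}/r_0$. Taking $C'$ large makes $\ln(\pi/r_0)$ at most any prescribed small multiple of $\nu$. With (1), this gives

$$\int e^{-g(\angle(\theta,u))/2}d\mu\le e^{-cd\nu/2}+k!\Big(\frac{2r_0}{cd}\Big)^k\le(Cr_0)^k.\tag{6}$$

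For $x\in[r_0,\pi]$, let $\mathcal B_x=\{2\eta D_S(r_0^2/x)>g(x)/4\}$. By (i) and Markov's inequality, $\Pr(\mathcal B_x)\le Cr_0^2/(x\min\{x,\kappa\})$. Hence

$$\int_{r_0}^\pi\Pr(\mathcal B_x)\,dx\le Cr_0+Cr_0\frac{\ln(\pi/\kappa)}{\nu}\le Cr_0.\tag{7}$$

Outside $\mathcal B_x$, flatness and Lemma 1 give

$$Q(\angle>x\mid S)\le4^d\,(Cx/r_0^2)^k\,e^{g(x)/4}\int_{\angle>x}(1-\eta)^{\mathrm{mis}_S}d\mu .$$

Now apply (ii), the inequality $e^{-g(t)}\le e^{-g(x)/2}e^{-g(t)/2}$ for $t>x$, and (6). For a large constant $C''$ and all $x\ge C''r_0$, we get

$$\mathbb E\big[\mathbf 1_{\mathcal E\setminus\mathcal B_x}Q(\angle>x\mid S)\big]\le(Cx/r_0)^ke^{-g(x)/4}\le5^{-k}(r_0/x)^2.\tag{8}$$

The last step uses $g(x)=cdx/r_0$ when $x\le\kappa$. When $x>\kappa$, it uses $g(x)=cd\nu$ and the choice of $C'$. Integrating (8) over $x$ and adding (7) proves the first claim.

For the second claim, take $\eta=1$ and $Q_0=\mu$, so that $Q(\cdot\mid S)$ is uniform on $V_S$. Suppose that $V_S$ has a point at angle more than $16x$ from $u$. By convexity, it contains some $\theta_{h_0}$ with $\|h_0\|=\tan4x\in[4\tan x,1]$.

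The map $h\mapsto(h+h_0)/2$ sends the part of $V_S$ with $\|h\|\le\tan x$ into the part with $\tan x<\|h\|\le1$. It shrinks $\mu$-measure by a factor of at most $2^k2^{d/2}\le4^k$. Thus $Q(\angle>x\mid S)\ge5^{-k}$. By (8) and Markov's inequality,

$$\Pr\Big(\mathcal E,\ \sup_{V_S}\angle>16x\Big)\le\Pr(\mathcal B_x)+(r_0/x)^2 .$$

Integrating over $x\ge C''r_0$ completes the proof. ∎

### A.3 Accuracy of the linear program

For a unit vector $\theta$, let $\psi_\theta$ be the angle between $(\theta,0)$ and $(u,\sigma u)$ in $\mathbb R^{2d}$. Then $\cos\psi_\theta=\langle\theta,u\rangle/\sqrt{1+\sigma^2}$ and $\psi_\theta\le\angle(\theta,u)+\sigma$.

Project $(a,\xi)$ onto the plane of these two vectors. The event $y\langle\theta,a\rangle<0$ is a double wedge of probability $\psi_\theta/\pi$. On this wedge, $|\langle\theta,a\rangle|$ is at most $\psi_\theta$ times the polar radius. Polar coordinates therefore give, for $x\ge0$,

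$$F(\theta):=\mathbb E(-y\langle\theta,a\rangle)_+=\frac{1-\cos\psi_\theta}{\sqrt{2\pi}},\qquad \Pr(-y\langle\theta,a\rangle>x)\le\psi_\theta e^{-x^2/2\psi_\theta^2}.\tag{9}$$

**Lemma 4.** *For every $c_*>0$ there are $C,c>0$ such that, if $Cd\ln(e/\kappa)\le N\le M/2$, then $\Pr(\angle(\hat u,u)>c_*\kappa)\le Ce^{-cN}$.*

*Proof.* Fix a small $\delta>0$. Let $n=\lfloor M/2\rfloor$ and $\iota=(d\ln(eM/d)+\delta N)/n$. Since $\kappa/q\le e^L$, a large enough constant in the hypothesis gives

$$d\ln(eM/d)\le d\ln(eN/d)+d\ln(1/\kappa)+dL\le\delta NL .$$

So $\iota\le6\delta qL\le12\delta$. Let $F_n$ be the empirical version of $F$, and let $\bar A$ be the mean of $y_ia_i$ over $i\le n$. The following three statements hold with probability at least $1-Ce^{-\delta N}$, with constants that do not depend on $\delta$.

**(a)** $F_n(\theta)\ge F(\theta)-C\sqrt\iota\,\psi_\theta^{3/2}$ for all unit $\theta$. The relative VC inequality [Boucheron et al., 2005, Theorem 5.1] gives $P_n(H)\ge P(H)-C\sqrt{\iota P(H)}$ for all affine halfspaces $H$, where $P$ is the law of $ya$ and $P_n$ its empirical measure. Apply it to $H=\{z:-\langle\theta,z\rangle>x\}$ and integrate over $x\ge0$ using (9).

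**(b)** $F_n(u)\le F(u)+C(\sigma^{3/2}\sqrt\iota+\sigma\iota)$. This is Bernstein's inequality, since by (9) the $j$th moment of a summand is at most $j!\,C^j\sigma^{j+1}$.

**(c)** $\langle u,\bar A\rangle\ge1/4$ and $\|\bar A^\perp\|^2\le C\iota$. Indeed, $y\langle u,a\rangle$ is sub-Gaussian with mean at least $1/\sqrt\pi$, and $\bar A^\perp\sim\mathcal N(0,I/n)$.

Optimality in the linear program and (c) give
$$F_n(\hat u)\le F_n(u)\,\|\bar A\|/\langle u,\bar A\rangle\le(1+C\iota)F_n(u).$$
Put $\Delta=\angle(\hat u,u)$. By (9), $F(\hat u)-F(u)\ge c\Delta^2$ and $F(u)\le\sigma^2$. With (a) and (b), we obtain $c\Delta^2\le\sqrt\iota(\sigma+\Delta)^{3/2}+\sigma\iota$. Hence

$$\Delta^2\le C(\sigma^{3/2}\sqrt\iota+\iota^2)\le C\sqrt\delta\,\big[\sigma^{3/2}(qL)^{1/2}+(qL)^2\big].$$

The bracket is at most $C\kappa^2$. If $\sigma\le q$, this holds because $L\le2$. Otherwise put $x=\sigma/q>1$. The bracket then equals $\sigma^2((L/x)^{1/2}+(L/x)^2)\le C\sigma^2/L^2\le C\sigma^2/G^2$. Choosing $\delta$ small finishes the proof. ∎

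### A.4 High-scoring examples are informative

**Lemma 5.** *There is $c_*>0$ with the following property. Fix a unit vector $\hat u$ with $\Delta=\angle(\hat u,u)\le c_*\kappa$, and let $q\le1/2$. Let $s$ be the score of a fresh example, and define $\tau$ by $\Pr(s\ge\tau)=q$. Then every $\theta$ at angle $t$ from $u$ satisfies*

$$\Pr(s\ge\tau,\ \theta\text{ errs})\ge cq\min\{1,t/\kappa\}.$$

*Proof.* Write $\theta=u\cos t+v\sin t$ with $v\perp u$. For fixed $v$, the event that $\theta$ errs grows with $t$. So we may assume $t\le c_*\kappa$. Put $\alpha=\langle\hat u,a\rangle$, so that $s=-y\alpha W$.

**Case 1: $\sigma\le q/300$.** Here $\kappa=q$, and we take $c_*\le1/300$. By (9),
$$\Pr(s\ge-q/2)\le\Pr(y\alpha<0)+\Pr(|\alpha|\le q/2)\le\sigma+\Delta+q/2<q.$$
Thus $\tau<-q/2$. Consider the event

$$\|a^\perp\|\le10\sqrt k,\quad|\langle\hat u,a^\perp\rangle|\le10\Delta,\quad\langle v,a\rangle\le-1,\quad\langle v,\xi\rangle\le0,\quad|\zeta|\le1 .$$

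It has probability at least $c$ and does not involve $\langle u,a\rangle$. Given it, $0<\langle u,b\rangle<t$ holds with probability at least $ct$. In that case $\theta$ errs, because $\langle v,b\rangle\le-1$. Also $W\le11$ and $|\alpha|\le t+\sigma+10\Delta$. So $|s|\le q/2$, and therefore $s\ge\tau$.

**Case 2: $\sigma>q/300$.** Here $\kappa\le C\sigma/G$ and $\sigma e^{-L}\ge cq$. We take $c_*$ small enough that $\Delta\le\sigma$, which also gives $\cos\Delta\ge1/2$.

Write $a=\alpha\hat u+WX$. The variables $\alpha$, $(W,X)$ and $\xi$ are independent. Given $W>1$, the vector $X$ is uniform on the sphere of radius $\sqrt k$ in $\hat u^\perp$. Given $W=1$, it is standard Gaussian conditioned on $\|X\|\le\sqrt k$. In both cases it is rotation invariant, with $\|X\|\le\sqrt k$ and $\mathbb E[\|X\|^2\mid W]\ge ck$. So there is $c_1\in(0,1)$ such that, for every unit $w\perp\hat u$ and real $\beta$,

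$$\mathbb E[e^{\beta\langle w,X\rangle}\mid W]\le e^{\beta^2/2},\qquad\Pr(\langle w,X\rangle\le-2c_1\mid W)\ge c_1.\tag{10}$$

The second bound follows from symmetry and the Paley–Zygmund inequality.

Write $u=\hat u\cos\Delta+w_0\sin\Delta$ with a unit $w_0\perp\hat u$, and put $X_0=\langle w_0,X\rangle$. Then

$$\langle u,b\rangle=\sigma(\zeta-p+\lambda X_0),\qquad p=-\frac{\alpha\cos\Delta}\sigma,\qquad\lambda=\frac{W\sin\Delta}\sigma .$$

*Step 1: many scores are large.* Let $x=\sqrt L/4$ and consider the event

$$x\le-\alpha/\sigma\le x+1,\quad\zeta>x+1,\quad X_0\ge0,\quad W\ge\max\{1,\tfrac12\sqrt{L/k}\}.$$

On it, $y=1$ and $s\ge c\sigma G$. Its probability is at least
$$\sigma\varphi(x+1)\,\Phi(-x-1)\,\Phi(-\sqrt L/2)\ge c\sigma e^{-L}\ge cq.$$
Let $\tau'=\max\{\tau,c\sigma G\}$. Negating $(a,\xi)$ preserves $s$ and flips $y$. Hence $\Pr(s\ge\tau',y=1)\ge2c_2q$ for some absolute $c_2>0$.

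*Step 2: few examples are extreme.* Let $J=\sigma\zeta+\langle w_0,a\rangle\sin\Delta$, a centered Gaussian with variance at most $2\sigma^2$. The event $\{s>0,y=1\}$ equals $\{0<-\alpha\cos\Delta<J\}$. Given $(J,W)$, it has probability at most $|J|$, and it forces $p\le|J|/\sigma$.

For $A\ge1$, Gaussian concentration gives $(1+|J|/\sigma)W\le CAG$ with probability at least $1-2e^{-AL}$. Taking $A$ large and using Cauchy–Schwarz, we obtain an absolute $C_1$ with

$$\Pr\big(s>0,\ y=1,\ (1+p)W>C_1G\big)\le2\sigma e^{-AL/2}\le c_2q .$$

Therefore the event $\mathcal T=\{-\alpha W\ge\tau',\ (1+p)W\le C_1G\}$, which depends only on $(\alpha,W)$, satisfies $\Pr(\mathcal T,y=1)\ge c_2q$.

*Step 3: the conditional probability of a mistake.* Fix $(\alpha,W)$ in $\mathcal T$. Then $p>0$ and $pW\ge cG$. Since $\Delta,t\le Cc_*\sigma/G$, a small enough $c_*$ ensures

$$\lambda(1+p)\le c_1/4,\qquad(1+p)Wt/\sigma\le1 .$$

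Concavity of $\ln\Phi$ gives $\Phi(-p+z)\le\Phi(-p)\exp(z\varphi(p)/\Phi(-p))$. With (10) and the Mills ratio bounds, this yields

$$\Pr(y=1\mid\alpha,W)=\mathbb E[\Phi(-p+\lambda X_0)\mid\alpha,W]\le2\Phi(-p)\le2\varphi(p)/p.\tag{11}$$

We have $|\langle v,\hat u\rangle|\le\sin\Delta$, so the projection of $v$ onto $\hat u^\perp$ has norm at least $1/2$. By (10) and Chebyshev's inequality, the event
$$\langle v,X\rangle\le-c_1,\qquad|X_0|\le\sqrt{2/c_1},\qquad\langle v,\xi\rangle\le0$$
has conditional probability at least $c_1/4$, and it is independent of $\zeta$. Since $|\alpha|\sin\Delta\le2p\lambda\le c_1/2$, on this event $\langle v,b\rangle\le-c_1W/2$.

Consequently, on this event, $y=1$ and $\theta$ errs whenever
$$0<\zeta-p+\lambda X_0<c_1Wt/(2\sigma).$$
This interval for $\zeta$ lies within $C/(1+p)$ of $p$, so the normal density on it is at least $c\varphi(p)$. Dividing by (11),

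$$\Pr(\theta\text{ errs}\mid\alpha,W,y=1)\ge c\,pWt/\sigma\ge c\,tG/\sigma\ge c\,t/\kappa .$$

Integrating over $\mathcal T\cap\{y=1\}$, where $s\ge\tau$, proves the lemma. ∎

### A.5 Proof of the two parts of the theorem

Let $\mathcal E$ be the event that $\angle(\hat u,u)\le c_*\kappa$ and that at most $N$ of the last $\lceil M/2\rceil$ examples score at least $\tau=\tau(\hat u)$. Given $\hat u$, the number of such examples is binomial with mean at most $2N/3$. Lemma 4 and Chernoff's bound give $\Pr(\mathcal E^c)\le Ce^{-cN}\le C\kappa d/(\eta N)$.

On $\mathcal E$, all of these examples belong to $S_N$. Conditioning on $\hat u$ and using Lemma 5, every $\theta$ at angle $t$ satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal E}(1-\eta)^{\mathrm{mis}_{S_N}(\theta)}\big]\le\big(1-c\eta q\min\{1,t/\kappa\}\big)^{M/2}\le e^{-c\eta N\min\{1,t/\kappa\}}.$$

This is hypothesis (ii) of Lemma 3, and Lemma 2 is hypothesis (i). The two conclusions of Lemma 3, the second with $\eta=1$, give the two parts of the theorem. ∎

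## Appendix B: Proof of Theorem 2

We may assume that the protocol shows exactly $N$ distinct instances, since it can ignore extra ones. Define

$$H_i=\langle u,a_i\rangle^2+\langle u,b_i\rangle^2+(\|a_i\|^2+\|b_i\|^2)/d .$$

**Lemma 6.** *Let $\sigma>0$, and let $(u,a_1,\dots,a_M)$ have any law independent of the noise. Let $R$ be uniform and independent of everything else. Suppose that a protocol, which may be told $u$, satisfies*

$$\mathbb E\Big[D_S(r)+\frac{r^2}{\sigma^2}\sum_{i\in S}H_i\Big]\le Cd\tag{12}$$

*for some $r\in(0,1]$. Then $\Pr(\angle(\hat\theta,Ru)\ge cr)\ge1/2$.*

*Proof.* Condition on $u$, all $(a_i,y_i)$ and the protocol's randomness. The matrix $R$ is still uniform. Let $z=(z_1,\dots,z_N)$ be the feature vectors that the learner observes. The $j$th index $i_j$ is a function of $z_1,\dots,z_{j-1}$, and $\hat\theta$ is a function of $z$. Given $R$, the density of $z$ is

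$$f_R(z)=\prod_{j=1}^N\frac{\mathbf 1\{y_{i_j}\langle Ru,z_j\rangle>0\}\,\exp(-\|z_j-Ra_{i_j}\|^2/2\sigma^2)}{(2\pi\sigma^2)^{d/2}\,\Phi(y_{i_j}\langle u,a_{i_j}\rangle/\sigma)}.$$

*Step 1: many nearby frames explain the observations.* For $h\in u^\perp$, let $R_h$ be the rotation of the plane spanned by $u$ and $h$ that takes $u$ to $\theta_h$, extended by the identity. Then $R_{-h}=R_h^{-1}$. Moreover,
$$\tfrac12(R_h+R_{-h})-I=-(1-\cos\arctan\|h\|)\,\Pi_h,$$
where $\Pi_h$ is the projection onto that plane. At the true $R$ we have $z_j=Rb_{i_j}$. So for $h\in K_S$,

$$\frac{f_{RR_h}(z)}{f_R(z)}=\exp\Big(\sigma^{-2}\sum_{i\in S}\langle b_i,(R_h-I)a_i\rangle\Big).$$

Use the AM–GM inequality and $1-\cos\arctan\|h\|\le\|h\|^2/2$. The average of this ratio at $h$ and $-h$ is then at least $e^{-\Psi(h)}$, where

$$\Psi(h)=\frac1{4\sigma^2}\sum_{i\in S}\Big(\|h\|^2\big(\langle u,a_i\rangle^2+\langle u,b_i\rangle^2\big)+\langle h,a_i\rangle^2+\langle h,b_i\rangle^2\Big).$$

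Put $Y=r^2\sigma^{-2}\sum_{i\in S}H_i$. Then $\int\Psi\,d\gamma_r\le Y/4$, so the symmetric convex set $\{\Psi\le Y\}$ has $\gamma_r$-measure at least $1/2$. By (3),

$$\int f_{RR_h}(z)\,\gamma_r(dh)\ge\tfrac12e^{-D_S(r)-Y}f_R(z).$$

By (12) and Markov's inequality, the event
$$\mathcal G=\Big\{f_R(z)\le e^{Ck}\int f_{RR_h}(z)\,\gamma_r(dh)\Big\}$$
has unconditional probability at least $3/4$.

*Step 2: one estimate cannot fit all of these frames.* Substitute $R'=RR_h$, which preserves Haar measure and gives $Ru=R'\theta_{-h}$. Under the conditioning above,

$$\begin{aligned}\Pr(\mathcal G,\ \angle(\hat\theta,Ru)\le t)&\le e^{Ck}\iiint\mathbf 1\{\angle(\hat\theta(z),Ru)\le t\}\,f_{RR_h}(z)\,dz\,dR\,\gamma_r(dh)\\&=e^{Ck}\iint\gamma_r\{h:\angle(\hat\theta(z),R'\theta_{-h})\le t\}\,f_{R'}(z)\,dz\,dR'\\&\le(Ct/r)^k .\end{aligned}$$

The last step uses (1) and (2). For $t=cr$, the bound is at most $1/4$. Remove the conditioning and add $\Pr(\mathcal G^c)\le1/4$. ∎

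To prove the theorem, put $r=\kappa d/N\le1$. We treat the two possible values of $\kappa$ separately.

**The case $\kappa=\sigma/G$.** Lemma 2 gives $\mathbb ED_S(r)\le Cd$. Since $\mathbb Ee^{cH_i}\le C$, Jensen's inequality gives

$$\exp\Big(\frac cN\,\mathbb E\sum_{i\in S}H_i\Big)\le\frac1N\sum_{i\le M}\mathbb Ee^{cH_i}\le\frac{CM}N .$$

Because $\kappa\le\sigma$, we also have
$$\ln(eM/N)\le L+\ln(e/\sigma)\le2L\ln(e/\kappa)\le2LN/d.$$
Therefore

$$\frac{r^2}{\sigma^2}\,\mathbb E\sum_{i\in S}H_i\le\frac{d^2}{N^2G^2}\cdot\frac{CLN^2}d\le Cd,$$

and Lemma 6 applies.

**The case $\kappa=N/M$.** Now $r=d/M$, and this is the passive bound of Long [1995]. We include the short argument. Reveal $R$ and all $b_i$ to the protocol. Then $u$ is conditionally uniform on the version space $V$ of the whole pool.

We have $\mathbb E\sum_{i\le M}D_i(r)\le CrM=Cd$. By Lemma 1 with $\eta=1$, it follows that $\mu(V)\ge(r/C)^k$ with probability at least $3/4$. On that event, (1) bounds the conditional probability that the output is within angle $t$ of the target by $(Ct/r)^k$. This is at most $1/4$ for $t=cr$. ∎

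## Appendix C: Proofs of Theorem 3 and Corollary 1

By flatness and (1), $Q(\angle\le t\mid S)\le4^dt^k/Z_S$. Taking $t=cZ_S^{1/k}$ shows that

$$\mathrm{ERR}(S)\ge cZ_S^{1/k}.\tag{13}$$

**Proof of the first part of the theorem.** Let $r=\min\{1,\kappa d/(\eta N)\}$. By Lemma 2, $\eta D_S(r)\le Cd$ with probability at least $1/2$. In that case Lemma 1 gives $Z_S^{1/k}\ge cr$, and (13) applies.

**Proof of the second part of the theorem.** We have $Z_S\ge(1-\eta)^N\ge e^{-2\eta N}$. Apply (13) and $k\ge d/2$. ∎

**Proof of the corollary.** Let $x=\eta\epsilon M/d$ and $N_1=\sigma d/(\eta\epsilon G(x))$. The function $G(\cdot)$ is increasing. It satisfies $G(xG(x))\le CG(x)$, and $G(\lambda z)\le(1+\ln\lambda)G(z)$ for $\lambda\ge1$. For $\sigma>0$ and $N=\lambda N_1$, it follows that

$$\frac{\sigma d}{\eta N\,G(\sigma M/N)}=\frac{\epsilon\,G(x)}{\lambda\,G(xG(x)/\lambda)}\quad\begin{cases}\le\epsilon(1+\ln\lambda)/\lambda,&\lambda\ge1,\\[2pt]\ge c\epsilon/\big(\lambda(1+\ln(1/\lambda))\big),&\lambda\le1.\end{cases}\tag{14}$$

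By (14) and Theorem 3, error $\epsilon$ requires both $N\ge cN_1$ and $N\ge c(d/\eta)\ln(1/\epsilon)$.

For the upper bound, take $N=\lceil C_2(N_1+(d/\eta)\ln(1/\epsilon))\rceil$ with $C_2$ large. With a large enough constant in the assumption on $M$, we have $N\le M/2$. By (14), the bound $C\kappa d/(\eta N)$ of Theorem 1 is then at most $\epsilon$. If $\kappa\ge\epsilon$, the hypothesis of Theorem 1 holds and we are done.

Otherwise, discard instances from the end of the pool until $\kappa$ first reaches $\epsilon$. Each removal at most doubles $\kappa$, and $\kappa\ge1/2$ when $2N$ instances remain. So we stop with $\kappa\in[\epsilon,2\epsilon]$ and at least $2N$ instances. Theorem 1 now gives error at most $2C\epsilon d/(\eta N)\le\epsilon$. ∎

## Appendix D: Proof of Theorem 4

**Proof of the first part of the theorem.** Let $\Lambda=\ln(eM)$ and $r=\sigma d/(NB\sqrt\Lambda)\le1$. Statement (5), and the conditional independence noted after it, hold for any pool. With (4), they give $\mathbb E[D_i(r)\mid\mathcal F]\le CrB(1+p_i)/\sigma$. Since $\mathbb E\max_ip_i\le\mathbb E\max_i|\zeta_i|\le C\sqrt\Lambda$, we get $\mathbb ED_S(r)\le Cd$.

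Also $H_i\le C(B^2+\zeta_i^2+\|\xi_i\|^2/d)$, so $\mathbb E\max_iH_i\le CB^2\Lambda$. The second term of (12) is thus at most $Cd^2/N\le Cd$, and Lemma 6 applies.

**Proof of the second part of the theorem.** We use the following standard facts about isotropic log-concave laws [Lovász and Vempala, 2007; Balcan and Long, 2013].

- The class is closed under taking marginals and normalized independent sums.
- In dimension $n$, the norm exceeds $x\sqrt n$ with probability at most $e^{1-x}$.
- In dimension two, the density is at least $c$ on the disc of radius $1/9$, and at most $Ce^{-c\|z\|}$ at every point $z$.

Integrating the density bounds for $b/\sqrt{1+\sigma^2}$ over a double wedge shows that $\mathrm{err}(\theta)$ is within constant factors of the angle to the target. By the tail bound, the pool satisfies the first part with $B=C\ln(eM)$, with probability at least $1/2$. This proves the lower bound.

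For the upper bound, extend the pool to an infinite i.i.d. sequence. Let $S$ consist of its first $N$ members in the slab $|\langle u,a\rangle|\le\sigma$. The slab has probability at least $c\sigma$, so $S$ lies in the actual pool except with probability $e^{-cN}\le C\sigma d/(\eta N)$. Conditionally on the slab, the planar density bounds give, for every unit $v\perp u$,

$$\mathbb E\langle v,a\rangle^2\le C,\qquad\Pr(\langle v,a\rangle\le-1/20)\ge c .$$

We check the hypotheses of Lemma 3 with $\kappa=\sigma$ and $\mathcal E$ the sure event. The first bound gives $\mathbb E\|b^\perp\|\le C\sqrt d$. Given $(a,\xi^\perp)$, the margin has density at most $1/\sigma$. So (4) yields hypothesis (i).

For hypothesis (ii), let $\theta=u\cos t+v\sin t$ with $t\le\sigma$. This hypothesis errs when $\langle v,a\rangle\le-1/20$, $\langle v,\xi\rangle\le0$ and $0<\langle u,b\rangle<t/20$. Conditionally on the slab, these conditions hold together with probability at least $ct/\sigma$. Monotonicity in $t$ and independence of the members of $S$ give (ii). Lemma 3 completes the proof. ∎
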